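# Guaranteed Learning of Tree Tensor Networks with Optimal Quadratic Loss in Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much bond dimension it costs not to know the tree of a tree tensor network. Suppose that a tensor with $p$ modes of dimension $d$ has bond dimension $k$ on some tree. From evaluations of the tensor, our algorithm finds a tree and an exact network on it with bond dimension at most $k^2$, in time $p^{O(k)}\mathrm{poly}(d)$. No genericity or full-rank condition is needed. The exponent 2 is optimal: for infinitely many fixed $k$, it is NP-hard to distinguish bond dimension at most $k$ from bond dimension at least $k^2/64$, even when $d=2$. The algorithm represents each bond by a few surrogate modes, which reduces the search for low-rank cuts to pairwise tests that run in parallel. The same argument approximates the Boolean-width of a graph within a factor of 2, in polynomial time for each fixed width.

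## 1 INTRODUCTION

A tree tensor network, also called a hierarchical Tucker decomposition, stores a tensor of high order as small tensors contracted along a tree (Hackbusch and Kühn, 2009; Grasedyck, 2010). The joint distribution of a discrete latent tree model is one example. The cost of the representation is governed by its bond dimension, which can be constant on one tree and exponential on another.

On a given tree, the smallest network is obtained by linear algebra. The open problem is to choose the tree: *if some tree has bond dimension $k$, what bond dimension can a polynomial-time algorithm guarantee?* There are four difficulties.

1. **Challenge 1: Bonds larger than the modes.** When $k>d$, the matrix of a pair of modes cannot reveal a whole bond.
2. **Challenge 2: Too many low-rank cuts.** Exponentially many cuts can have rank at most $k$, and such a cut need not belong to any good tree.
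3. **Challenge 3: Accumulating loss.** Intersecting a cluster with a rank-$k$ cut can multiply its rank by $k$. A recursive algorithm risks this loss at every level.
4. **Challenge 4: A matching barrier.** A lower bound must hold for constant $k$ and must exclude trees of every shape.

Existing methods for general tensors are heuristics (Ballani and Grasedyck, 2014; Guo et al., 2026). The guaranteed methods for latent trees (Anandkumar et al., 2011; Huang et al., 2014) exclude **challenges 1 and 2** by assuming $k\le d$, full-rank transitions and an identifiable tree. Oum and Seymour (2006) overcome **challenge 3** for submodular cut functions, but neither the rank of a tensor cut nor its logarithm is submodular. For **challenge 4**, constant-factor hardness is known when the tree must be a path and the rank grows with the input (Ramya and Shastri, 2025). We know of no published worst-case guarantee that is polynomial in $k$.

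We answer the question for every fixed $k$, up to an absolute constant factor.

**The idea we borrow.** Huang et al. (2014) use the fact that pairwise moment matrices of rank exactly $k$ compose multiplicatively through a hidden node. Pairwise tests then divide the variables into local groups, organized around observed *surrogates* of the hidden nodes. The groups are solved independently and merged. We show that the exact-rank hypothesis can be enforced for every tensor, by using a set of fewer than $k$ modes as the surrogate on each side of a bond.

**Summary of Contributions**

**Theoretical contributions.** **(1)** We find an exact network of bond dimension at most $k^2$ in time $p^{O(k)}\mathrm{poly}(d)$ (Theorem 7.1). **(2)** We prove that guaranteeing less than $(1-o(1))k^2/64$ is NP-hard for fixed $k$, even for binary modes (Theorem 7.2). **(3)** For fixed $k$ and $d$, the algorithm takes $O(\log^3p)$ parallel time and three rounds of queries.

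**Application contribution.** The analysis uses only four properties of the rank function, which also hold for Boolean-width. For a graph of Boolean-width $b$, we obtain a decomposition of Boolean-width at most $2b$ (Corollary 8.1). The best earlier guarantee we know of is exponential in $b$.

**Scope.** The algorithm uses exact evaluations. We make no claim about noisy values or i.i.d. samples.

## 2 TREE TENSOR NETWORK MODEL

Let $V=[p]$, with $p\ge2$, be the set of modes. Write $X^c=V\setminus X$ and $S+a=S\cup\{a\}$. A nonzero tensor $T\in(\mathbb F^d)^{\otimes p}$ defines the multilinear form
$$f(x_1,\dots,x_p)=\sum_{i_1,\dots,i_p}T_{i_1\dots i_p}\,x_1(i_1)\cdots x_p(i_p).$$
For $X\subseteq V$, let $r(X)$ be the rank of $T$ viewed as a matrix, with rows indexed by the modes in $X$ and columns by those in $X^c$.

**Hierarchies and width.** A *hierarchy* on a set $Z$ is a rooted binary tree with leaf set $Z$. Its *clusters* are the leaf sets of its rooted subtrees, and its *width* is the largest rank of a cluster. The width is the least bond dimension of a network for $T$ on that tree (Grasedyck, 2010). Let $\mathrm w(T)$ be the least width of a hierarchy on $V$.

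**Assumption 2.1 (Evaluation access).** We may query $f$ at any point. For failure probability $\delta$, we may sample uniformly from a set $\Omega\subseteq\mathbb F$ with $|\Omega|\ge 3^p\,p\,(k^2+1)/\delta$.

*Remark:* The sampled elements need only $O(p+\log(k/\delta))$ bits. A small field may be replaced by an extension, which changes no rank. If $T$ is the leaf distribution of a latent tree model with $k$ hidden states, then $\mathrm w(T)\le k$, and $f$ is the likelihood of soft evidence.

**Learning objective.** Given $k$ with $\mathrm w(T)\le k$, output a hierarchy of small width and a network on it that equals $T$.

## 3 APPROACH OVERVIEW

We first enumerate all pairs $(S,R)$ of small sets of modes, regarded as surrogates for the two sides of a bond. For each pair, pairwise tests define a directed graph. Its strongly connected components are the *local groups*, and they describe every cut with these surrogates. We keep one chain of cuts from each graph (Section 4).

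The candidate clusters are the intersections of at most six kept cuts. We merge candidates into a hierarchy (Section 6) and read off the tensor at each node from a few evaluations (Section 5).

The main step is to prove that these candidates contain a hierarchy of width $k^2$. We descend an optimal tree while keeping each subproblem equal to the difference of just two sets of rank at most $k$. This prevents the loss from accumulating.

## 4 STRUCTURE LEARNING

**Ranks between sets of modes:** We need ranks between sets that do not cover $V$.

**Definition 4.1.** For disjoint $X,Y\subseteq V$, contract each mode $a\notin X\cup Y$ of $T$ with a vector $x_a$ of indeterminates. Let $F_{X,Y}$ be the resulting $d^{|X|}\times d^{|Y|}$ matrix, and let $r(X,Y)$ be its rank over $\mathbb K=\mathbb F(x_1,\dots,x_p)$. Thus $r(X)=r(X,X^c)$.

**Lemma 4.2.** *The integer-valued function $r$ has the following properties.*

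- **(R1)** *It is symmetric and nondecreasing in each argument, and $r(\emptyset,Y)=1$.*
- **(R2)** *If $S\subseteq X$ and $r(S+a,Y)=r(S,Y)$ for every $a\in X$, then $r(X,Y)=r(S,Y)$.*
- **(R3)** *If $S\subseteq X$ and $r(S,X^c)=r(X)$, then $r(X\cup C,D)=r(C,D)$ for all $C\supseteq S$ and $D\subseteq(X\cup C)^c$.*
- **(R4)** *$r(X\cup C)\le r(X)\,r(C)$ for all $X,C\subseteq V$.*

The lemmas of this section are proved in Appendix B.

To compute ranks, draw independent uniform vectors $\xi_a^i\in\Omega^d$ for $a\in V$ and $0\le i\le k^2+1$. Define
$$M(X,Y)=\Big[f\big(\xi^i_X,\ \xi^j_Y,\ \xi^0_{(X\cup Y)^c}\big)\Big]_{i,j=1}^{k^2+1}.$$

**Lemma 4.3.** *With probability at least $1-\delta$, the following holds for all disjoint $X,Y$. The matrix $M(X,Y)$ has rank $\min\{r(X,Y),k^2+1\}$, and its leading principal minor of that order is nonzero.*

We work on this event from now on.

**Surrogate sets:** Call $S\subseteq X$ a *surrogate* of $X$ if $r(S,X^c)=r(X)$. By (R1), any set between a surrogate and $X$ is also a surrogate.

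**Lemma 4.4.**

- *(a) Every $X$ has a surrogate with fewer than $r(X)$ elements. We call such a surrogate* small.
- *(b) If $S$ is a surrogate of $X$, then $r(S,D)=r(X,D)$ for all $D\subseteq X^c$.*
- *(c) If $C$ contains a surrogate of $X$, then $r(X\cup C)\le r(C)$, and every surrogate of $C$ is a surrogate of $X\cup C$.*

**Pairwise tests:** For disjoint $S,R$, let
$$\mathcal L(S,R)=\{X:\ S\subseteq X\subseteq R^c,\ \ r(X)=r(S,R)\}.$$
The directed graph $D(S,R)$ on $V$ has an arc $a\to b$, for distinct $a\notin R$ and $b\notin S$, whenever $r(S+a,R+b)>r(S,R)$.

**Lemma 4.5.** *For $S\subseteq X\subseteq R^c$, the following are equivalent:*

- *(i) $X\in\mathcal L(S,R)$;*
- *(ii) $S$ is a surrogate of $X$ and $R$ is a surrogate of $X^c$;*
- *(iii) no arc of $D(S,R)$ goes from $X$ to $X^c$.*

*Remark:* Let $m=r(S,R)\le k$, and restrict each matrix $M$ to its leading $m\times m$ block. If the test finds no arc $a\to b$, a Schur complement vanishes:
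$$M(S+a,R+b)=M(S+a,R)\,M(S,R)^{-1}M(S,R+b).$$
Over the reals, applying $-\log|\det|$ gives the equality of distance differences in the sibling test of Huang et al. (2014). We test the rank itself, because the determinant equality can hold by coincidence.

**Formation of local groups:** The family $\mathcal L(S,R)$ may be exponentially large, but Lemma 4.5 gives it a short description.

> **Procedure 1: Local grouping for $(S,R)$**
>
> 1. Build $D(S,R)$. Let $X_0$ be the set of modes reachable from $S$. Let $W$ be the set of modes from which $R$ is reachable. Paths of length zero count.
> 2. If $X_0$ meets $R$, return nothing.
> 3. The *groups* $G_1,\dots,G_m$ are the strongly connected components outside $X_0\cup W$. Sort them by increasing number of reachable modes.
> 4. Return the *chain* $X_i=X_0\cup G_1\cup\dots\cup G_i$, for $0\le i\le m$.

**Property 4.6.** *If $\mathcal L(S,R)$ is nonempty, it contains the chain. Its least member is $X_0$, its greatest is $X_m$, and every member is the union of $X_0$ and some groups.*

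Indeed, an arc leaving a group enters $X_0$ or an earlier group. Conversely, a set satisfying (iii) contains $X_0$, avoids $W$, and splits no strongly connected component.

**Candidate clusters:** Run Procedure 1 for all disjoint $S,R$ with $|S|,|R|\le3k$ and $r(S,R)\le k$. Let $\mathcal C$ consist of $\emptyset$, $V$, all chain members and their complements. Let $\mathcal C_j$ consist of the intersections of at most $j$ members of $\mathcal C$. The candidates are
$$\mathcal Z=\{Z\in\mathcal C_6:\ Z\ne\emptyset,\ r(Z)\le k^2\}.$$
There are $p^{O(k)}$ of them.

## 5 PARAMETER ESTIMATION

Given a hierarchy of width at most $k^2$, we recover a network by standard cross interpolation (Beimel et al., 2000; Ballani et al., 2013).

For a cluster $Z\ne V$, let $M_Z$ be the leading $r(Z)\times r(Z)$ block of $M(Z,Z^c)$. It is invertible, so the functions $f(\xi_Z^i,\cdot)$, $1\le i\le r(Z)$, form a basis for the restrictions $f(x_Z,\cdot)$. Hence
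$$f(x_Z,y)=\sum_i c_{Z,i}(x_Z)\,f(\xi^i_Z,y),\qquad c_Z(x_Z)=\big(f(x_Z,\xi^j_{Z^c})\big)_j\,M_Z^{-1}.\tag{1}$$

If $Z$ has children $A$ and $B$, applying (1) to each child gives
$$c_Z=\sum_{i,i'}c_{A,i}\,c_{B,i'}\ \big(f(\xi^i_A,\xi^{i'}_B,\xi^j_{Z^c})\big)_j\,M_Z^{-1}.\tag{2}$$
Thus at most $k^6$ evaluations, together with $M_Z$, determine the tensor at $Z$. At the root,
$$f=\sum_{i,i'}c_{A,i}\,c_{B,i'}\,f(\xi_A^i,\xi_B^{i'}).$$
At a leaf, $c_Z$ is linear and is found from (1) with at most $dk^2$ evaluations. Both ends of a bond use the same basis, so no alignment is needed.

## 6 INTEGRATING THE LOCAL GROUPS

### 6.1 Splitting and Regrouping

This subsection is used only in the analysis. Fix a hierarchy on $V$ of width at most $k$, and let $A$ be one of its clusters.

**Definition 6.1.** A set $Q\subseteq A$ is *$A$-closed* if $A^c$ is a surrogate of $Q^c$, that is, if $r(Q)=r(Q,A^c)$. An *$A$-piece* is a difference $Q\setminus P$ of two $A$-closed sets.

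The sets $\emptyset$ and $A$ are $A$-closed. Every $A$-closed set has rank at most $r(A)\le k$. By (R4), every piece satisfies
$$r(Q\setminus P)=r(Q^c\cup P)\le k^2.\tag{3}$$

The *partial unions* of an ordered partition $(Z_1,\dots,Z_t)$ are the sets $Z_1\cup\dots\cup Z_i$. Empty parts are discarded.

**Lemma 6.2 (Splitting).** *Let $A$ have children $B$ and $B'$. Every nonempty $A$-piece in $\mathcal C_2$ has an ordered partition whose partial unions lie in $\mathcal Z$, and each of whose parts lies in $\mathcal C_4$ and is a $B$-piece or a $B'$-piece.*

Splitting preserves the rank bound but lengthens the description of a piece. The next lemma shortens it again.

**Lemma 6.3 (Regrouping).** *Every nonempty $A$-piece in $\mathcal C_4$ has an ordered partition whose partial unions lie in $\mathcal Z$, and whose parts are $A$-pieces in $\mathcal C_2$.*

Both lemmas are proved in Appendix C.

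### 6.2 Merging

> **Procedure 2: Structure and parameter learning**
>
> 1. Compute $\mathcal Z$ and mark its singletons.
> 2. Repeat $\lceil\log_2p\rceil$ times:
>    - for $Y\subset Z$ in $\mathcal Z$, draw an arc $Y\to Z$ if $Z\setminus Y$ is marked;
>    - mark every set reachable from a marked set.
> 3. If $V$ is unmarked, report that $\mathrm w(T)>k$.
> 4. Otherwise, choose for each marked non-singleton a partition into two marked sets. Follow these choices from $V$ to obtain a hierarchy.
> 5. Return the network of Section 5 on this hierarchy.

## 7 THEORETICAL GUARANTEES

**Correctness and optimality:** Our main results are the following matching bounds.

**Theorem 7.1 (Quadratic guarantee).** *Procedure 2 uses $p^{O(k)}\mathrm{poly}(d)$ queries and operations. With probability at least $1-\delta$, it either returns a tree tensor network equal to $T$ with bond dimension at most $k^2$, or correctly reports that $\mathrm w(T)>k$. For fixed $k$ and $d$, it runs in $O(\log^3p)$ parallel time with three rounds of queries.*

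**Theorem 7.2 (Quadratic barrier).** *Fix an integer $\ell\ge3$ and let $k=8\ell^2$. Given an arithmetic formula for a tensor $T\in(\mathbb Q^2)^{\otimes p}$, it is NP-hard to distinguish*
$$\mathrm w(T)\le k\qquad\text{from}\qquad \mathrm w(T)\ge k^2/64.$$

For an arbitrary $k\ge72$, take $\ell=\lfloor\sqrt{k/8}\rfloor$. The width of a returned hierarchy can be checked as in Lemma 4.3. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees width below $\ell^4=(1-o(1))k^2/64$ on all tensors with $\mathrm w(T)\le k$.

The theorems are proved in Appendices D and E. Theorem 7.1 rests on the following lemma, which uses only (R1)–(R4).

**Lemma 7.3 (Global consistency).** *If $V$ has a hierarchy of width at most $k$, then it has a hierarchy whose clusters all lie in $\mathcal Z$.*

**Computational complexity:** Table 1 lists the costs. A query or field operation counts as one step, and $d$ is fixed. Constants in the parallel times depend on $k$.

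| Step | Parallel time | Total work |
|---|---|---|
| Pairwise tests and local grouping | $O(\log^2p)$ | $p^{O(k)}$ |
| Candidates and their ranks | $O(\log p)$ | $p^{O(k)}$ |
| Merging | $O(\log^3p)$ | $p^{O(k)}$ |
| Parameter estimation | $O(\log p)$ | $\mathrm{poly}(p,k)$ |

*Table 1: Cost of Procedure 2.*

## 8 APPLICATION TO BOOLEAN-WIDTH

For a graph on $V$ and disjoint $X,Y$, let
$$r(X,Y)=\big|\{N(X')\cap Y:\ X'\subseteq X\}\big|,$$
where $N(X')$ is the union of the neighborhoods of the vertices in $X'$. The *Boolean-width* of a hierarchy is the base-2 logarithm of its width under this function. The Boolean-width of the graph is the minimum over all hierarchies. Passing through rank-width gives a decomposition of Boolean-width $2^{O(b)}$ when the optimum is $b$ (Bui-Xuan et al., 2011).

**Corollary 8.1.** *Given a $p$-vertex graph of Boolean-width at most $b$, a decomposition of Boolean-width at most $2b$ can be found deterministically in time $p^{O(2^b)}$.*

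The proof is in Appendix F.

# Appendix

## A RELATED WORKS

Surrogate nodes and recursive grouping originate with Choi et al. (2011). Huang et al. (2014) developed the multivariate, parallel form from which we start.

The closest complexity results concern paths, that is, tensor trains or read-once oblivious algebraic branching programs. Chen et al. (2022) recover the order of the modes under nondegeneracy assumptions. Bhargava et al. (2024) give an algorithm for generic instances and prove that finding the best order is NP-hard. Ramya and Shastri (2025) extend this hardness to every constant approximation factor. Our bounds concern arbitrary trees, arbitrary tensors and fixed $k$.

Cohen (2026) studies how many copies of a quantum state are needed to learn its tree, which is a different access model. De Colnet and Szeider (2026) study the width of tree tensor networks for Boolean functions under the name factor rank.

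Several of our tools have precedents. Small surrogates are a form of rank concentration after a generic shift (Agrawal et al., 2013). Inequality (R4) appears in Cadney et al. (2014). Describing a family of cuts by the closed sets of a directed graph goes back to Picard and Queyranne (1980), and Bojańczyk et al. (2025) use such descriptions for low-rank cuts of graphs. Dynamic programming over polynomially many candidate sets is classical for treewidth (Arnborg et al., 1987). The main new steps are Lemmas 6.2 and 6.3 and the reduction in Appendix E.

## B PROPERTIES OF THE RANK FUNCTION

**Proof of Lemma 4.2.** Let $U(X,Y)$ be the row space of $F_{X,Y}$ over $\mathbb K$. For $S\subseteq X$,
$$\text{row }\sigma\text{ of }F_{S,Y}=\sum_\beta \mu_\beta\cdot\big(\text{row }(\sigma,\beta)\text{ of }F_{X,Y}\big),\tag{4}$$
where the $\mu_\beta$ are distinct monomials in the variables of $X\setminus S$.

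*(R1).* Equation (4) gives $U(S,Y)\subseteq U(X,Y)$. Symmetry follows by transposition. The matrix $F_{\emptyset,Y}$ is a single nonzero row.

*(R2).* By hypothesis, $U:=U(S,Y)$ equals $U(S+a,Y)$ for each $a\in X$. The reduced echelon basis of $U$ is unique and can be computed from $F_{S+a,Y}$. Its entries therefore do not involve $x_a$. This holds for every $a\in X$, so the entries lie in the subfield $\mathbb K_0$ of rational functions free of $x_X$.

Thus $U$ is defined by linear equations over $\mathbb K_0$. Apply one of these equations to (4). The entries of $F_{X,Y}$ lie in $\mathbb K_0$, and the $\mu_\beta$ are linearly independent over $\mathbb K_0$. Hence every row of $F_{X,Y}$ satisfies the equation, and $U(X,Y)=U$.

*(R3).* The hypothesis gives $F_{X,X^c}=\Lambda F_{S,X^c}$ for a matrix $\Lambda$ over $\mathbb K$. In this identity, move the indices of $C\setminus X$ to the row side and contract the modes outside $X\cup C\cup D$. We obtain
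$$F_{X\cup C,D}=(\Lambda\otimes I)\,F_{S\cup(C\setminus X),D}.$$
So $r(X\cup C,D)\le r(S\cup(C\setminus X),D)\le r(C,D)$. The reverse inequality is (R1).

*(R4).* Choose a basis among the rows of $F_{X,X^c}$. This writes $T=\sum_{i=1}^{r(X)}u_i\otimes T_i$, where each $T_i$ is a slice of $T$ with the indices on $X$ fixed. The matrix of $T_i$ between $C\setminus X$ and $(X\cup C)^c$ is a submatrix of $F_{C,C^c}$. Each summand therefore has rank at most $r(C)$ across $X\cup C$. ∎

**Proof of Lemma 4.3.** We have $M(X,Y)=L\,F_{X,Y}(\xi^0)\,L'^{\top}$. The rows of $L$ are the vectors $\bigotimes_{a\in X}\xi_a^i$, and those of $L'$ are defined likewise for $Y$. So the rank is at most $r(X,Y)$.

Let $m=\min\{r(X,Y),k^2+1\}$. The leading $m\times m$ minor is a polynomial in the coordinates of the $\xi_a^i$, of degree at most $pm$. It is nonzero, because standard basis vectors can be substituted to select a nonsingular $m\times m$ submatrix of $F_{X,Y}$. Apply the Schwartz–Zippel lemma and a union bound over the $3^p$ pairs. ∎

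**Proof of Lemma 4.4.** (a) Start with $S=\emptyset$, for which $r(S,X^c)=1$. While $r(S,X^c)<r(X)$, property (R2) supplies an element of $X$ whose addition increases this rank.

(b) Use (R3) with $C=S$.

(c) Let $D=(X\cup C)^c$. By (R3) and (R1), $r(X\cup C)=r(C,D)\le r(C)$. If $S'$ is a surrogate of $C$, then (b) gives $r(S',D)=r(C,D)=r(X\cup C)$. ∎

**Proof of Lemma 4.5.** Monotonicity shows that (i) implies (ii) and (iii). Under (ii), Lemma 4.4(b) gives $r(S,R)=r(X,R)=r(X)$, which is (i).

Assume (iii) and put $m=r(S,R)$. If $X$ or $X^c$ is empty, then $r(X)=1=m$. Otherwise fix $a\in X$. For every $b\in X^c$,
$$m\le r(S+a,R)\le r(S+a,R+b)=m.$$
Property (R2), applied in the second argument, gives $r(S+a,X^c)=m$. In particular $r(S,X^c)=m$. Since $a$ was arbitrary, (R2) in the first argument gives $r(X)=m$. ∎

## C PROOF OF CORRECTNESS FOR SPLITTING AND REGROUPING

For each cluster $A$, fix a small surrogate $R_A$ of $A^c$. By Lemma 4.4(b), $R_A$ is a surrogate of $Q^c$ for every $A$-closed set $Q$.

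**Lemma C.1.** *Let $P$ and $Q$ be $A$-closed.*

- *(a) If $A^c$ contains a surrogate of $X^c$, then $Q\cap X$ is $A$-closed.*
- *(b) The set $P\cap Q$ is $A$-closed. For a cluster $B\subseteq A$, the set $Q\cap B$ is $B$-closed.*
- *(c) If $Q$ contains a surrogate of $P$, then $P\cup Q$ is $A$-closed.*

*Proof.* (a) The set $Q^c\supseteq A^c$ contains a surrogate of $X^c$. By Lemma 4.4(c), its surrogate $A^c$ is also a surrogate of $X^c\cup Q^c$.

(b) The first claim is (a) with $X=P$. For the second, apply (a) to the $B$-closed set $B$. Here $B^c$ contains $A^c$, which is a surrogate of $Q^c$.

(c) By Lemma 4.4(c) and monotonicity,
$$r(P\cup Q)\le r(Q)=r(Q,A^c)\le r(P\cup Q,A^c)\le r(P\cup Q).\qquad∎$$

By (b), every piece can be written as $Q\setminus P$ with $P\subseteq Q$.

**Proof of Lemma 6.2.** Let $Z=Q\setminus P\in\mathcal C_2$ be an $A$-piece. Define two sets:

- $S$ is the union of small surrogates of $B$ and of $P\cap B$;
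- $R$ is the union of $R_B$, $R_A$ and a small surrogate of $P\cap B'$.

By Lemma C.1(b), the sets $P\cap B$ and $P\cap B'$ have rank at most $k$. Hence $|S|,|R|\le3k$. Moreover, $S$ is a surrogate of $B$ and $R$ is a surrogate of $B^c$. So $B\in\mathcal L(S,R)$ and $r(S,R)\le k$.

Let $X_0,\dots,X_m$ be the chain of $(S,R)$, which lies in $\mathcal C$. Put $X_{-1}=\emptyset$ and $X_{m+1}=V$. Our parts are
$$Z_i=Z\cap(X_i\setminus X_{i-1})\in\mathcal C_4,\qquad 0\le i\le m+1.$$

*Partial unions.* These are $Z$ itself and the sets
$$Z\cap X_i=(Q\cap X_i)\setminus P\in\mathcal C_3,\qquad 0\le i\le m.$$
The set $X_i^c$ contains $R_A$, a surrogate of $Q^c$. Lemma 4.4(c) therefore gives
$$r(Q\cap X_i)=r(Q^c\cup X_i^c)\le r(X_i)\le k.$$
By (R4), each partial union has rank at most $k^2$.

*Parts.* By Property 4.6, $X_0\subseteq B\subseteq X_m$, and each group is inside $B$ or disjoint from it. There are two cases.

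Suppose first that $i\le m$ and $X_i\setminus X_{i-1}\subseteq B$. For $0\le j\le m$, the set $R\subseteq B^c$ is a surrogate of $X_j^c$. So $B\cap X_j$ is $B$-closed by Lemma C.1(a). Now
$$Z_i=\big[(Q\cap B)\cap(B\cap X_i)\big]\setminus\big[(P\cap B)\cup(B\cap X_{i-1})\big].$$
The first bracket is $B$-closed by Lemma C.1(b). If $i=0$, the second is the $B$-closed set $P\cap B$. If $i\ge1$, it is $B$-closed by Lemma C.1(c), because $B\cap X_{i-1}\supseteq S$ contains a surrogate of $P\cap B$. Thus $Z_i$ is a $B$-piece.

Otherwise $i\ge1$ and $X_i\setminus X_{i-1}$ is disjoint from $B$, so $Z_i\subseteq B'$. For $0\le j\le m$, the set $S\subseteq(B')^c$ is a surrogate of $X_j$. So $B'\setminus X_j$ is $B'$-closed. Now
$$Z_i=\big[(Q\cap B')\cap(B'\setminus X_{i-1})\big]\setminus\big[(P\cap B')\cup(B'\setminus X_i)\big].$$
The first bracket is $B'$-closed. If $i=m+1$, the second is $P\cap B'$. If $i\le m$, it is $B'$-closed because $B'\setminus X_i\supseteq R\cap B'$ contains a surrogate of $P\cap B'$. Thus $Z_i$ is a $B'$-piece. ∎

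**Proof of Lemma 6.3.** Write $Z=Q\setminus P\in\mathcal C_4$ with $P\subseteq Q$ both $A$-closed. Let $S_1$ be a small surrogate of $P$. Let $S_2$ be the union of $S_1$ and a small surrogate of $Q$. Put $\mathcal L_j=\mathcal L(S_j,R_A)$. By Lemma 4.5, $P\in\mathcal L_1$ and $Q\in\mathcal L_2$. Both chains therefore lie in $\mathcal C$.

Let $P^+$ be the greatest member of $\mathcal L_1$ and $Q^-$ the least member of $\mathcal L_2$. We claim that
$$P^+\cap Q^-\in\mathcal L_1,\qquad Q^-\cup P\in\mathcal L_2.\tag{5}$$
The two sets contain $S_1$ and $S_2$, respectively, and both avoid $R_A$. By monotonicity it suffices to bound their ranks from above, which we do with Lemma 4.4(c).

- The set $(P^+)^c$ contains $R_A$, a surrogate of $(Q^-)^c$. Hence $r(P^+\cap Q^-)\le r(P^+)$.
- The set $Q^-$ contains $S_1$, a surrogate of $P$. Hence $r(Q^-\cup P)\le r(Q^-)$.

This proves (5). Since $P\subseteq P^+$ and $Q^-\subseteq Q$,
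$$Z=\big[(P^+\cap Q^-)\setminus P\big]\ \sqcup\ \big[Q^-\setminus P^+\big]\ \sqcup\ \big[Q\setminus(Q^-\cup P)\big].$$
The first bracket is a difference of two members of $\mathcal L_1$, so it is a union of groups of $\mathcal L_1$. Likewise, the third is a union of groups of $\mathcal L_2$. Our ordered partition lists the groups in the first bracket in chain order, then $Q^-\setminus P^+$, then the groups in the third bracket in chain order.

For every member $X$ of either chain, $R_A\subseteq A^c$ is a surrogate of $X^c$. By Lemma C.1(a), intersection with $X$ preserves $A$-closed sets.

Each part is a subset of $A$ of the form $X\setminus X'$, with $X$ and $X'$ chain members. It lies in $\mathcal C_2$ and equals the $A$-piece $(A\cap X)\setminus(A\cap X')$.

Each partial union is either $Z\cap Q^-\cap X$ with $X$ in the first chain, or $Z\cap X$ with $X$ in the second. It lies in $\mathcal C_6$. It is also an $A$-piece, namely $(Q\cap Q^-\cap X)\setminus P$ or $(Q\cap X)\setminus P$. By (3), it lies in $\mathcal Z$. ∎

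## D PROOF OF THEOREM 7.1

**Proof of Lemma 7.3.** Call a set *buildable* if it has a hierarchy with all clusters in $\mathcal Z$. Suppose an ordered partition has buildable parts and partial unions in $\mathcal Z$. Attaching the parts one at a time shows that their union is buildable.

We prove by induction on the cluster $A$ that every nonempty $A$-piece in $\mathcal C_2$ is buildable. If $A$ is a singleton, the piece is that singleton, and it lies in $\mathcal Z$.

Otherwise apply Lemma 6.2. Apply Lemma 6.3 to each resulting part, using the appropriate child of $A$. The final parts lie in $\mathcal C_2$ and are pieces for children of $A$, so they are buildable by induction. Two applications of the opening observation show that the original piece is buildable.

Finally, $V=V\setminus\emptyset$ is a $V$-piece in $\mathcal C_2$. ∎

**Proof of Theorem 7.1.** On the event of Lemma 4.3, all rank tests are correct, since each compares a rank with a number at most $k^2$.

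Every marked set is buildable. Conversely, we claim that after $j$ rounds every buildable $Z$ with $|Z|<2^{j+1}$ is marked. This holds for $j=0$. For $j\ge1$, descend a hierarchy of $Z$, always entering a larger child. Each child left behind has fewer than $2^j$ elements and is already marked. Reversing the descent gives a directed path from a marked singleton to $Z$.

By Lemma 7.3, $V$ is marked whenever $\mathrm w(T)\le k$. Any returned hierarchy has width at most $k^2$, and Section 5 represents $T$ exactly on it.

There are $p^{O(k)}$ surrogate pairs and candidates, which gives the bound on total work. For fixed $k$, each reachability computation takes $O(\log^2p)$ parallel time by repeated Boolean matrix squaring. Only $O(\log p)$ such computations occur in sequence. The three rounds of queries supply the pairwise tests, the ranks of the candidates, and the parameters. ∎

## E PROOF OF THEOREM 7.2

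We use the following theorem of Bodlaender and de Fluiter (1996). *Given a graph $G$ properly colored with four colors, it is NP-complete to decide whether its vertices can be assigned real intervals so that adjacent vertices receive intersecting intervals and distinct vertices of the same color receive disjoint intervals.* We may assume that $G$ has an edge and no isolated vertex.

Identify a tensor with binary modes with a multilinear polynomial $g(z)$ by setting $x_a=(1,z_a)$. The formula below is a sum of products on disjoint variables at each level, so homogenizing it gives a polynomial-size formula for $f$. Substituting constants for variables cannot increase the rank across a cut.

Put $q=\ell^2$. We must separate $\mathrm w(T)\le8q$ from $\mathrm w(T)\ge q^2$.

### E.1 Construction

There are three kinds of modes:

- five selectors, with variables $y_0,\dots,y_4$;
- two terminal blocks $\Sigma$ and $\Theta$, with $2q$ modes each;
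- $18q$ *ordinary* modes for each edge of $G$, numbered by distinct positive integers.

For a vertex $v$, let $H_v$ consist of the ordinary modes of the edges at $v$. Vertices of the same color have disjoint sets $H_v$.

For a set $H$ of modes and $s\in[q]$, put $\pi_s(H)=\prod_{a\in H}(1+sz_a)$. If $|H|\ge q$, these $q$ polynomials are linearly independent, as one sees by setting all variables equal and using a Vandermonde matrix.

For each color $c\in[4]$, define
$$g_c=\prod_{v\text{ of color }c}\ \sum_{s=1}^q\pi_s(H_v).$$
Across any cut, the factor of $v$ has rank at most $q$. Its rank is 1 if $H_v$ lies on one side. Its rank is exactly $q$ if each side contains at least $q$ modes of $H_v$. The rank of $g_c$ is the product of these ranks.

Fix a bijection $\langle\cdot,\cdot\rangle:[\ell]^2\to[q]$. With $a,b$ ranging over ordinary modes, define
$$h_{s,t}=\sum_{a\ne b}a^s\,b^{q+t}z_az_b,\qquad
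g_0=\sum_{i,i',j,j'\in[\ell]}\pi_{\langle i,i'\rangle}(\Sigma)\,\pi_{\langle j,j'\rangle}(\Theta)\,h_{\langle i,j\rangle,\langle i',j'\rangle}.$$
The tensor $T$ is given by $g=\sum_{c=0}^4y_cg_c$. Across any cut, its rank lies between the maximum and the sum of the ranks of $g_0,\dots,g_4$.

The polynomial $g_0$ forces a low-width tree to arrange the ordinary modes almost along a path.

**Lemma E.1.**

- *(a) If $\Sigma\subseteq X\subseteq\Theta^c$, then $g_0$ has rank at most $4q$ across $X$.*
- *(b) Suppose $X$ contains at least $4q$ ordinary modes, and $X^c$ contains at least $q$ modes of each terminal block. Then $g_0$ has rank at least $q^2$ across $X$.*

*Proof.* (a) Divide the terms of $g_0$ according to the sides containing $a$ and $b$. Divide them further by fixing $j$ if $a\in X$, and $i$ otherwise. Likewise, fix $j'$ if $b\in X$, and $i'$ otherwise.

In each of the $(2\ell)^2=4q$ resulting sums, every remaining index occurs on only one side of the cut. Each sum is therefore a product of a polynomial on $X$ and a polynomial on $X^c$.

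(b) Set to zero the terminal variables in $X$ and the ordinary variables outside $X$. The $q^2$ products $\pi_s(\Sigma\setminus X)\,\pi_t(\Theta\setminus X)$ are linearly independent. It suffices to show that the $q^2$ restricted polynomials $h_{s,t}$ are also independent.

Choose disjoint sets $E,E'\subseteq X$ of $2q$ ordinary modes each. The coefficients of $z_az_b$ in $h_{s,t}$, for $a\in E$ and $b\in E'$, form the matrix
$$W_E\big(e_se_{q+t}^\top+e_{q+t}e_s^\top\big)W_{E'}^\top,\qquad W_E=(a^u)_{a\in E,\,u\in[2q]}.$$
Both outer matrices are invertible. The $q^2$ middle matrices have disjoint supports, so they are linearly independent. ∎

### E.2 Intervals Give Width at Most $8q$

Suppose the intervals exist. Assign each edge a point common to the intervals of its endpoints, and sort the ordinary modes by these points. If $u\ne v$ have the same color, one of $H_u,H_v$ entirely precedes the other.

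List the selectors, then $\Sigma$, then the sorted ordinary modes, then $\Theta$. Take the hierarchy whose clusters are the singletons and the prefixes of this list. Singletons have rank at most 2.

A prefix splits at most one set $H_v$ of each color, so $g_1,\dots,g_4$ each have rank at most $q$. If the prefix contains $\Sigma$ and avoids $\Theta$, then $g_0$ has rank at most $4q$ by Lemma E.1(a). For any other prefix, one side contains only selectors and modes of one terminal block, and $g_0$ has rank at most $q$. Hence $\mathrm w(T)\le8q$.

### E.3 Width Below $q^2$ Gives Intervals

Take a hierarchy of width less than $q^2$ and suppress its root. The internal vertices now have degree three, and both sides of every edge have rank less than $q^2$.

Call a tree edge *central* if each side contains at least $4q$ ordinary modes. Some edge has at least a third of the ordinary modes on each side, so a central edge exists. Every edge between two central edges is central.

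By Lemma E.1(b), each side of a central edge contains more than half of $\Sigma$ or more than half of $\Theta$. Three disjoint sets cannot all have this property. So no vertex meets three central edges, and the central edges form a path.

Let $Y_1\subset\dots\subset Y_m$ be the successive sides along this path. A subtree hanging off the path is attached by a noncentral edge, so it has fewer than $4q$ ordinary modes. There is one such subtree at each inner vertex of the path and two at each end. Order the ordinary modes consistently with $Y_1,\dots,Y_m$. Every prefix of this order differs from some $Y_i$ in fewer than $8q$ ordinary modes.

Let $I_v$ be the interval from the position of the $9q$-th mode of $H_v$ to the position of its $9q$-th mode from the end. Its left endpoint is strictly smaller than its right endpoint, since $|H_v|\ge18q$. For an edge $uv$, the $9q$-th mode of that edge lies in both $I_u$ and $I_v$.

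Suppose that $u\ne v$ have the same color $c$ and that $I_u$ meets $I_v$. Their four endpoints are distinct. The prefix ending at the larger left endpoint leaves at least $9q$ modes of $H_u$ on each side, and likewise for $H_v$. Some $Y_i$ therefore leaves at least $q$ modes of each set on each side. Then $g_c$ has rank at least $q^2$ across $Y_i$, a contradiction.

Thus the intervals $I_v$ solve the instance $G$. ∎

## F PROOF OF COROLLARY 8.1

We verify the four properties for the function of Section 8.

*(R1).* Consider the inclusion-maximal pairs $(X',Y')$ with $X'\subseteq X$, $Y'\subseteq Y$ and no edge between them. Their second coordinates are exactly the complements in $Y$ of the sets counted by $r(X,Y)$, and each determines its pair. So $r(X,Y)$ counts these pairs and is symmetric. Monotonicity in $X$ and $r(\emptyset,Y)=1$ are immediate.

*(R2).* The hypothesis puts every set $N(a)\cap Y$, for $a\in X$, in the union-closed family generated by $S$. All unions of these sets then lie in that family.

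*(R3).* For each $a\in X$, there is $S_a\subseteq S$ with $N(a)\setminus X=N(S_a)\setminus X$. Since $S\subseteq C$ and $D\subseteq X^c$, adding $X$ to $C$ creates no new union on $D$.

*(R4).* For $X'\subseteq X$ and $C'\subseteq C$, the set $N(X'\cup C')\setminus(X\cup C)$ is determined by $N(X')\setminus X$ and $N(C')\setminus C$.

Put $k=\lfloor2^b\rfloor$. The value $\min\{r(X,Y),k^2+1\}$ can be computed deterministically by generating the unions one vertex at a time and stopping once more than $k^2$ appear. Lemmas 4.4, 4.5, 6.2, 6.3 and 7.3 use only (R1)–(R4). Steps 1–4 of Procedure 2 therefore return a hierarchy of width at most $k^2\le2^{2b}$, in time $p^{O(k)}$. ∎
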